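# Arbitrarily Small Relaxation Can Destroy Geometric Convergence of the Shrinking Projection Method for Class $\mathcal T$ Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the speed of the shrinking projection method depends on its relaxation parameters $\alpha_n\in[0,a]$, $a<1$. Consider a $q$-contraction of class $\mathcal T$ whose unrelaxed cuts pass through its fixed point. If $\alpha_n\equiv0$, each step multiplies the error by at most $q$. We prove that, in an infinite-dimensional Hilbert space, for every $q\in(0,1)$ and every sequence of positive parameters, however fast it tends to zero, there is such a mapping whose error is at least $c/n$ for all large $n$ and at least $c/\sqrt n$ infinitely often. Both orders are optimal. We also prove a lower bound for every linear contraction of class $\mathcal T$ in terms of its Krylov spaces. For an explicit Douglas–Rachford operator, any constant positive parameter slows the method from $q^n$ to at best $e^{-C\sqrt n}$, from every nonzero starting point.

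## 1. Introduction

Throughout, $H$ is a real Hilbert space and $P_K$ is the metric projection onto a nonempty closed convex set $K$. For $x,y\in H$, write
$$H(x,y)=\{z\in H:\langle z-y,x-y\rangle\le0\}.$$
A mapping $T:H\to H$ is of *class $\mathcal T$*, or a *cutter*, if $\operatorname{Fix}(T)\subset H(x,Tx)$ for all $x$. A *$q$-contraction* is a $q$-Lipschitz mapping with $0<q<1$.

**Definition 1.1.** A cutter is *tight* if $\langle p-Tx,x-Tx\rangle=0$ for all $x\in H$ and $p\in\operatorname{Fix}(T)$.

**Remark 1.2.** If $U$ is a linear isometry, then $(I+U)/2$ is tight. Examples are orthogonal projections and the Douglas–Rachford operator of two closed subspaces.

Bauschke and Combettes [1] extended Haugazeau's method [2] to cutters. The shrinking projection method of Takahashi et al. [3] differs from it in retaining all earlier half-spaces. Chancelier [4] and Dong et al. [5] carried this method over to cutters. In [5, Theorem 3.1] it reads $C_1=H$, $x_1=x_0$, and
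$$y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\qquad C_{n+1}=C_n\cap H(x_n,y_n),\qquad x_{n+1}=P_{C_{n+1}}x_0,\tag{1.1}$$
where $0\le\alpha_n\le a<1$. If $\operatorname{Fix}(T)\ne\emptyset$ and $I-T$ is demiclosed at $0$, every such choice of parameters gives $x_n\to P_{\operatorname{Fix}(T)}x_0$.

When $T$ is also nonexpansive, the method of [3] applied to $T$ is (1.1) with $\alpha_n\ge1/2$. Thus the cutter property permits deeper cuts, down to $\alpha_n=0$. Does the depth of the cuts affect the order of convergence?

The closest quantitative results that we know are due to Pang. Under a linear error bound, he proved the rates $O(1/n)$ for the objective value and $O(1/\sqrt n)$ for the iterates of Haugazeau's method [6, Theorem 4.8]. He also gave lower bounds of order $1/n$, for that method and for a more general model with many constraints [6, Sections 6 and 7]. With all half-spaces retained, he proved finite termination for certain conical problems in $\mathbb R^d$, where the cuts eventually pass through the solution [7, Theorem 3.5].

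We show that, for tight contractions in infinite dimensions, the worst-case rate is discontinuous at zero relaxation. It is geometric for $\alpha_n\equiv0$ (Theorem 2.1). For every positive sequence $\{\alpha_n\}$ and every $q$, it is of order $1/n$ for the best iterate and $1/\sqrt n$ for the last iterate (Theorem 2.5). Theorem 2.6 is a lower bound for each individual linear contraction of class $\mathcal T$, and it shows that geometric convergence is lost in ordinary examples too. We have not found these lower bounds in the literature. The general device of choosing the cuts first and the mapping afterwards is the resisting oracle of Nemirovsky and Yudin [8].

We use three standard facts.

**Lemma 1.3** (see [9, Chapter 6]). *Let $K$ be defined by finitely many continuous affine inequalities $f_i\le0$. A point $x\in K$ equals $P_Ku$ if and only if $u-x=\sum_i\mu_i\nabla f_i$ with $\mu_i\ge0$ and $\mu_if_i(x)=0$. Equality constraints receive multipliers of arbitrary sign.*

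**Lemma 1.4** (Kirszbraun–Valentine [10]). *An $L$-Lipschitz mapping from a subset of $H$ into $H$ has an $L$-Lipschitz extension to $H$.*

**Lemma 1.5.** *Consider minimizing a strictly convex quadratic function on $\mathbb R^d$ under finitely many affine inequalities that hold strictly at some point. If the coefficients of a sequence of such problems converge to those of this problem, then the minimizers converge to its minimizer and the multipliers are eventually bounded.*

Indeed, the strictly feasible point bounds the minimizers and the multipliers, and one passes to the limit in the optimality conditions.

## 2. Main Results

We begin with elementary upper bounds. Part (ii) follows the argument of [6, Theorem 4.8].

**Theorem 2.1.** *Let $T$ be a cutter and a $q$-contraction with fixed point $p$. Put $R=\|x_0-p\|$ and $\kappa=(1-a)(1-q)$. The sequence (1.1) has the following properties.*

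(i) *If $T$ is tight and $\alpha_n\equiv0$, then $\|x_{n+1}-p\|\le q\|x_n-p\|$.*

(ii) *In all cases, $\|x_n-p\|\le 2R/(\kappa\sqrt n)$ and $\min_{k\le2n}\|x_k-p\|\le2R/(\kappa^2n)$.*

(iii) *If $\dim H<\infty$, then $x_n\to p$ geometrically.*

*Proof.* Put $\Delta_n=R^2-\|x_0-x_n\|^2$. Since $x_n=P_{C_n}x_0$ and $p,x_{n+1}\in C_n$,
$$\|x_n-p\|^2\le\Delta_n\le2R\|x_n-p\|,\qquad\|x_{n+1}-x_n\|^2\le\Delta_n-\Delta_{n+1}.\tag{2.1}$$
For $l>n$ we have $x_l\in H(x_n,y_n)$, so
$$\|x_l-x_n\|\ge(1-\alpha_n)\|x_n-Tx_n\|\ge\kappa\|x_n-p\|.\tag{2.2}$$

(i) Here $C_n-p$ is a cone, so $x_0-x_n\perp x_n-p$ and $\Delta_n=\|x_n-p\|^2$. Hence
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|x_n-Tx_n\|^2=\|Tx_n-p\|^2.$$

(ii) We may assume $R>0$. Then $\Delta_n-\Delta_{n+1}\ge\kappa^2\Delta_n^2/(4R^2)$, whence $\Delta_n\le4R^2/(\kappa^2n)$. Now use (2.1) and $\kappa^2\sum_{k\ge n}\|x_k-p\|^2\le\Delta_n$.

(iii) By (2.2) and comparison of volumes, each shell $2^{-i-1}R<\|x-p\|\le2^{-i}R$ contains at most $N=(1+4/\kappa)^{\dim H}$ iterates. If $n>iN$, some $k\le n$ therefore has $\|x_k-p\|\le2^{-i}R$. So $\|x_n-p\|^2\le\Delta_k\le2^{1-i}R^2$. $\square$

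For the next three lemmas and Theorem 2.5, fix $a\in(0,1)$ and a unit vector $e$. **All constants in $O(\cdot)$ depend only on $a$**, and $\delta>0$ is sufficiently small in terms of $a$. Vector errors are measured in norm.

**Lemma 2.2.** *Let $\alpha_n\in(0,a]$, and let $f_n$ be affine functions with gradients $r_n\neq0$. Let $x_n$ be the projection of $e$ onto $C_n=\bigcap_{k<n}\{f_k\le0\}$. Suppose that, for all $n$,*
$$x_n\ne0,\qquad f_n(\alpha_nx_n)=0,\qquad\angle(r_n,x_n)=O(\delta).\tag{2.3}$$
*Then $\{x_n\}$ is generated by (1.1) from $x_0=e$ for a tight cutter with fixed point $0$ and Lipschitz constant $O(\delta)$.*

*Proof.* Normalize $\|r_n\|=1$ and put $t_n=x_n-\langle x_n,r_n\rangle r_n$, so that $\|t_n\|=O(\delta)\|x_n\|$. For $l>n$,
$$\|x_l-x_n\|\ge f_n(x_n)\ge(1-a)\|x_n\|/2.$$
Thus the assignment $0\mapsto0$, $x_n\mapsto t_n$ is $L$-Lipschitz with $L=O(\delta)<1/13$. Extend it to $G:H\to H$ by Lemma 1.4.

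For $x\ne0$, let $Q_x$ be the orthogonal projection onto $(x-Gx)^\perp$. Define $Tx=Q_xx=Q_xGx$ and $T0=0$. Then $Tx\perp x-Tx$ and $\|Tx\|\le L\|x\|$. The unit vectors along $x-Gx$ and $y-Gy$ differ by at most $6\|x-y\|/\|x\|$, so
$$\|Tx-Ty\|\le\|Q_x-Q_y\|\,\|Gx\|+\|Gx-Gy\|\le13L\|x-y\|.$$
Finally, $Tx_n=t_n$. Hence $f_n(y_n)=f_n(\alpha_nx_n)=0$, and $x_n-y_n$ is a positive multiple of $r_n$. So $H(x_n,y_n)=\{f_n\le0\}$. $\square$

For $0\le\alpha\le a$ and $s>0$, put
$$F_\alpha(s)=\alpha s-\frac{1-\alpha}{s},\qquad s_*=\frac{1-a}2.$$
If $h\perp e$ is a unit vector, the hyperplane through $\alpha(e+sh)$ with normal $e+sh$ meets the line $e+\mathbb Rh$ at $e+F_\alpha(s)h$. The function $F_\alpha$ is increasing, $F_\alpha(s)<as$, and $F_\alpha(Ks)\ge KF_\alpha(s)$ for $K\ge1$. The equation $F_\alpha(s)=-\delta$ has a unique solution $\sigma(\alpha)$, and $s_*\le\sigma(\alpha)\le1/\delta$.

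**Lemma 2.3.** *Let $\alpha_n\in(0,a]$, $m\in\mathbb N$, and $M\ge1$. There are $k\ge m$ and $s_m>\dots>s_k\ge s_*$ such that*
$$M\le s_m\le M/\delta^2,\qquad s_{n+1}=F_{\alpha_n}(s_n)\quad(m\le n<k),\qquad|F_{\alpha_k}(s_k)|\le\delta.$$

*Proof.* Start from $s_m=M$ and stop at the first $k$ with $F_{\alpha_k}(s_k)\le\delta$. Then $s_k>\delta$. If $s_k\ge\sigma(\alpha_k)$, we are done. Otherwise keep $k$ fixed and raise $s_m$ continuously to $M/\delta^2$. This raises $s_k$ above $1/\delta$, so on the way it equals $\sigma(\alpha_k)$. $\square$

The next lemma supplies finitely many cuts that will start the main construction.

**Lemma 2.4.** *Let $\beta_n\in[0,a]$, $n\le0$, satisfy one of the following conditions:*

(I) *$\beta_n>0$ for all $n$;*

(II) *$\beta_{-2}=0$, and $\beta_n=0$ for infinitely many $n$.*

*Then there are $n_0<0$, a Euclidean space $E$ containing orthonormal vectors $h_{-1},h_0$, a point $w\in E$, and half-spaces*
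$$K_n=\{\xi\in E:\langle\xi,\nu_n\rangle\le b_n\},\qquad\|\nu_n\|=1,\quad n_0\le n\le0,$$
*with the following properties. Write $\xi_n$ for the projection of $w$ onto $\bigcap_{n_0\le i<n}K_i$, and $\bar s_n=\langle\xi_n,\nu_n\rangle$.*

(a) *$\bar s_n\ge s_*/2$, $\xi_n/\bar s_n=\nu_n+O(\delta)$, and $b_n=F_{\beta_n}(\bar s_n)+O(\delta)$.*

(b) *The numbers $b_n$, $\langle\nu_n,h_0\rangle$, $\langle w,h_0\rangle$ are nonnegative, and $\bigcap_{n<0}K_n$ has an interior point.*

(c) *$K_0=\{-\langle\xi,h_{-1}\rangle\le0\}$, and both $\{\langle\xi,h_{-1}\rangle\le0\}$ and $\{\langle\xi,h_0\rangle\le0\}$ occur among the other half-spaces.*

*Proof.* Let $D=\lceil\delta^{-6}\rceil$, and let $E$ have the orthonormal basis $g_1,\dots,g_D,h_{-1},h_0$. We work backwards in time, inside affine subspaces of increasing dimension. Begin at time $-1$ with $\sigma_1=\sigma(\beta_{-1})$, $L'=\{\sigma_1g_1\}$, and $w'=\xi_{-1}=\sigma_1g_1$.

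Suppose that we have an affine subspace $L'$, a point $w'\in L'$, and half-spaces $K_{k+1},\dots,K_{-2}$ such that $\xi_n$, for $k<n\le-1$, is the projection of $w'$ onto $L'\cap\bigcap_{k<i<n}K_i$. We choose $L\supset L'$ of one more dimension and $K_k$ with $L\cap\partial K_k=L'$. Write $c=P_L0$, and let $v$ be the unit vector parallel to $L$, normal to $L'$, and pointing out of $K_k$. The successive choices are these.

* (A) For $i=2,\dots,D$, take $L=\operatorname{aff}\{\sigma_1g_1,\dots,\sigma_ig_i\}$ and $K_k=\{\langle\xi,g_i\rangle\le0\}$. Here $\sigma_i=\sigma(\beta_k)$ in case (I) and $\sigma_i=\delta^{-2}$ in case (II). Then $\|c\|^{-2}=\sum_{j\le i}\sigma_j^{-2}$, and $v$ is a positive multiple of $\sigma_ig_i-c$. The last $c$, denoted by $c_D$, satisfies $\|c_D\|\le\delta$.
* (B) For $h=h_{-1}$ and then $h=h_0$, take $L=L'+\mathbb Rh$ and $K_k=\{\langle\xi,h\rangle\le0\}$. Then $c=c_D$ and $v=h$.
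* (C) Take $L=E$ and $K_k=\{\langle\xi,v\rangle\le\|c_D\|\}$, where $v=c_D/\|c_D\|$. Then $c=0$.

Each extension is carried out as follows. In case (I), define $t_k$ by $c+t_kv=\sigma_ig_i$ in (A), and put $t_k=\sigma(\beta_k)$ in (B) and (C). In case (II), we maintain $\beta_k=0$ and let $t_k$ be large. In all cases $c+t_kv\notin K_k$. Define $t_n>0$ for $l\le n<k$ backwards by
$$t_{n+1}=\beta_nt_n-(1-\beta_n)(1+\|c\|^2)/t_n.$$
This is possible when $\beta_n>0$, and it gives $t_n>t_{n+1}/a$. In case (I), let $l\to-\infty$. In case (II), let $l-1$ be the last index before $k$ at which $\beta$ vanishes, and let $t_k\to\infty$. Either way $t_l\to\infty$.

Choose $M>0$ such that $w=w'+Mv$ satisfies $\|w-c\|=t_l$. Then $M\to\infty$ and $u=(w-c)/t_l\to v$. Put
$$\xi_n=c+t_nu\quad(l\le n\le k),\qquad K_n=\{\langle\xi-\xi_{n+1},\xi_n\rangle\le0\}\quad(l\le n<k).$$
For these intermediate half-spaces, $\nu_n=\xi_n/\bar s_n$ and
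$$b_n=(\|c\|^2+t_nt_{n+1})/\bar s_n=F_{\beta_n}(\bar s_n)>0.$$
So (a) holds for them. It also holds at time $k$ when $M$ is large. In case (I), this follows from $\xi_k\to c+t_kv$ and $\|c_D\|\le\delta$. In case (II), $F_0(\bar s_k)\to0$ and $\xi_k/\bar s_k\to v/\langle v,\nu_k\rangle=\nu_k+O(\delta)$, where in (A) we use $\|c\|/\sigma_i\le\sigma_1\delta^2\le\delta$.

On $L$, the intermediate half-spaces read $\langle\xi,u\rangle\le t_{n+1}$. Hence $\xi_l,\dots,\xi_k$ are the required projections of $w$. The finitely many old points lie in $L'$, where $\langle\xi,v\rangle<t_k$, so they satisfy these inequalities for large $M$. Also, $v$ is a positive multiple of $\nu_k$ modulo vectors normal to $L$. Adding $Mv$ to $w'$ therefore makes the multiplier of the former equality constraint $\xi\in\partial K_k$ positive. By Lemma 1.3, the old points remain the required projections. Fixing a large $M$ completes the extension. Every $w$ and $\nu_n$ so obtained has nonnegative components along $h_{-1}$ and $h_0$.

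Just before (C), fix $\eta\in(0,\delta)$ smaller than all the positive $b_n$ obtained so far, and put
$$\xi_0=\eta g_1-\sigma(\beta_0)h_{-1}.$$
This point lies in every $K_n$ with $n\le-2$. For the half-spaces added in (C), note that $\langle\xi_0,v\rangle=\eta\|c_D\|/\sigma_1$ and that the intermediate ones have $b_n=t_{n+1}\ge s_*$.

Let $w^\circ$ be the projection of the final $w$ onto $\operatorname{span}\{g_1,h_{-1},h_0\}$. Put $K_{-1}=H(w^\circ,\xi_0)$, and define $K_0$ by (c). As $M\to\infty$ in (C), all $\langle w,g_i\rangle$ tend to $+\infty$, while $\nu_{-1}\to g_1$ and $b_{-1}\to\eta$. The identity
$$w-\xi_0=(w^\circ-\xi_0)+\sum_{i\ge2}\langle w,g_i\rangle g_i$$
and Lemma 1.3 show that $\xi_0$ is the required projection. For large $M$, (a) and the sign conditions in (b) hold at times $-1$ and $0$ too. Finally, a small negative multiple of $h_{-1}+h_0+\sum_ig_i$ is interior to $\bigcap_{n<0}K_n$. $\square$

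The mechanism behind the main theorem is that two nearly opposite cuts $\pm\langle z,h\rangle+\lambda_\pm\ell(z)\le0$ imply $\ell(z)\le0$, however small the positive numbers $\lambda_\pm$ are. Any positive relaxation lets us impose a prescribed inequality in this way.

**Theorem 2.5.** *Let $\dim H=\infty$ and $a,q\in(0,1)$. There is $c=c(a,q)>0$ with the following property. For every sequence $\{\alpha_n\}\subset(0,a]$ and all distinct $x_0,p\in H$, there is a tight cutter $T$, which is a $q$-contraction with fixed point $p$, such that (1.1) satisfies*
$$\liminf_{n\to\infty}n\|x_n-p\|\ge c\|x_0-p\|,\qquad\limsup_{n\to\infty}\sqrt n\,\|x_n-p\|\ge c\|x_0-p\|.\tag{2.4}$$

*Proof.* After translation and scaling, $p=0$ and $x_0=e$. We construct functions satisfying (2.3). Lemma 2.2 then provides $T$, if $\delta$ is small in terms of $a$ and $q$.

By a diagonal argument, choose integers $N\to\infty$ along which $\alpha_{N+n}\to\beta_n$ for every $n\le0$. After subtracting a fixed integer from these $N$, we may assume (I) or (II). Apply Lemma 2.4, place $E$ in $e^\perp$, and choose orthonormal vectors $h_1,h_2,\dots$ orthogonal to $e$ and $E$. For a large $N$ in the sequence, to be fixed in Step 3, put
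$$\epsilon_0=\alpha_1\cdots\alpha_{N+n_0-1},\qquad\epsilon_1=\epsilon_0-\epsilon_0^{5/4}.$$
Since $\epsilon_0\to0$, we may assume $\epsilon_0\le\delta^{12}/25$. We first define points and cuts for $n>N$, and verify in Step 4 that these points are the iterates.

*Step 1. The stages.* Let $J=\{4,8,16,\dots\}$, and for $j\ge1$ put
$$\tau_j=\begin{cases}\delta\sqrt{\epsilon_j}/5,&j\in J,\\ \delta^{-5}\epsilon_j,&j\notin J,\end{cases}\qquad\epsilon_{j+1}=\begin{cases}(1-\delta^2)\epsilon_j,&j\in J\text{ or }j+1\in J,\\ \epsilon_j-20\tau_j^2,&\text{otherwise}.\end{cases}$$
Then
$$\delta^{-5}\epsilon_j\le\tau_j\le\delta\sqrt{\epsilon_j}/5,\qquad10(\tau_j^2+\tau_{j+1}^2)\le\epsilon_j-\epsilon_{j+1}\le\delta^2\epsilon_j.\tag{2.5}$$

Stage $j$ begins at time $m=m_j$, where $m_1=N+1$. Lemma 2.3 with $M=\delta^2\tau_j/\epsilon_j\ge\delta^{-3}$ gives $k$ and $s_m,\dots,s_k$, with $\delta^2\tau_j\le\epsilon_js_m\le\tau_j$. Put $s_{k+1}=\sigma(\alpha_{k+1})$, $m_{j+1}=k+2$, and
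$$u_j=\epsilon_j(e+s_mh_j-s_{k+1}h_{j-1}),$$
$$\ell_j(z)=\langle z-u_j,e-u_j\rangle=\langle z,e\rangle-\epsilon_j-\langle z-u_j,u_j\rangle.$$
This defines all $u_j$ and $\ell_j$, and $\|u_j\|\le2\tau_j$.

Suppose that $\ell_j(z)=0$ and $\|z\|\le2\tau_j$. For $i\ne j$, subtracting $\ell_j(z)$ from $\ell_i(z)$ and using (2.5) gives
$$|\ell_i(z)-(\epsilon_j-\epsilon_i)|\le10(\tau_i^2+\tau_j^2)\le|\epsilon_j-\epsilon_i|.$$
Since $\ell_i(0)=\|u_i\|^2-\epsilon_i$, it follows that, for $0\le\alpha\le a$,
$$\begin{gathered}-2\epsilon_i\le\ell_i(z)\le0\qquad(1\le i\le j),\\ \ell_i(z)=O(\delta^2\epsilon_j),\quad\ell_i(\alpha z)=-\epsilon_j(1-\alpha+O(\delta^2))\qquad(j\le i\le j+2).\end{gathered}\tag{2.6}$$

We now define the points and cuts of stage $j$. Each coefficient $\lambda_n$ below is determined by $f_n(\alpha_nx_n)=0$. Put
$$\theta=\frac{s_{k+1}-\delta}{s_m},\qquad\omega=\frac{\epsilon_j(s_m+\theta s_{k+1})}{1-\epsilon_j},\qquad v=h_j-\theta h_{j-1}+\omega e.$$
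Then $v\perp e-u_j$, $0<\theta\le\delta^2$, $\theta^2s_m\le\theta s_{k+1}\le\delta$, and $0<\omega s_m\le\delta^2$. For $m\le n\le k$, let $x_n=u_j-\epsilon_j(s_m-s_n)v$. Thus
$$\frac{x_n}{\epsilon_j}=(1+O(\delta^2))e+s_nh_j-(\delta+\theta s_n)h_{j-1},\qquad\langle x_n,v\rangle=\epsilon_j(s_n+O(\delta)).\tag{2.7}$$
Estimate (2.6) applies to these points. Define
$$f_n(z)=\langle z-x_{n+1},v\rangle+\lambda_n\ell_j(z)\quad(m\le n<k),\qquad f_k(z)=\langle z,h_j\rangle+\lambda_k\ell_{j+2}(z).$$
By (2.6), (2.7) and Lemma 2.3,
$$\lambda_n=1/s_n+O(\delta).\tag{2.8}$$

The component of $r_k=\nabla f_k$ orthogonal to $e-u_j$ is $r'=h_j+O(\tau_j+\tau_{j+2})$. Also, $f_k(u_j)=\epsilon_j(s_m+O(\delta^2))$. Since $\tau_j(\tau_j+\tau_{j+2})\le\delta^2\epsilon_j$, the point
$$x_{k+1}:=u_j-\frac{f_k(u_j)}{\|r'\|^2}\,r'\quad\text{satisfies}\quad x_{k+1}=\epsilon_j\bigl(e-s_{k+1}h_{j-1}+O(\delta^2)\bigr).\tag{2.9}$$
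Both $\ell_j$ and $f_k$ vanish there. The last cut of the stage is
$$f_{k+1}(z)=-\langle z,h_{j-1}\rangle+\lambda_{k+1}\ell_{j+1}(z),$$
and (2.8) holds for it too. By (2.7)–(2.9), $r_n=x_n/(\epsilon_js_n)+O(\delta)$ and $\|r_n\|\ge1/2$ throughout the stage. This gives (2.3).

The last two cuts have the forms $\varphi_j^+$ and $\varphi_{j-1}^-$, where
$$\varphi_i^\pm(z)=\pm\langle z,h_i\rangle+\lambda_i^\pm\ell_{i+2}(z),\qquad0<\lambda_i^\pm=O(1).\tag{2.10}$$
Strict positivity comes from $\alpha_n>0$. For example, $\lambda_k=-\alpha_k\langle x_k,h_j\rangle/\ell_{j+2}(\alpha_kx_k)>0$.

*Step 2. Feasibility.* Every point $z$ of stage $j$ satisfies (2.6) and
$$z\in\operatorname{span}\{e,h_{j-1},\dots,h_{j+2}\},\qquad\langle z,h_{j-1}\rangle\le-\delta\epsilon_j,\qquad\epsilon_j/2\le\langle z,e\rangle\le2\epsilon_j.\tag{2.11}$$
Consequently, any functions of the form (2.10) satisfy
$$\varphi_i^\pm(z)\le0\quad(-1\le i\le j-2),\qquad\varphi_{j-1}^+(z)\le-\delta\epsilon_j+O(\delta^2\epsilon_j)<0.$$

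Now consider a cut $f_n$ of stage $j$ with $m\le n<k$. By construction it is nonpositive at $x_{n+1},\dots,x_k$. If $z$ is $x_{k+1}$ or a point of a later stage, then $\langle z,v\rangle\le O(\delta\epsilon_j)$ by (2.9) and (2.11). Moreover, $\lambda_n\ell_j(z)\le O(\delta\epsilon_j)$ by (2.6) and (2.8). Therefore
$$f_n(z)\le-\epsilon_js_{n+1}+O(\delta\epsilon_j)<0.$$
So each stage point satisfies all stage cuts that precede it.

*Step 3. The first $N$ cuts.* Put
$$f_n(z)=\langle z,e\rangle-\alpha_1\cdots\alpha_n\quad(n<N+n_0-1),\qquad f_{N+n_0-1}(z)=\ell_0(z):=\langle z,e-\epsilon_0w\rangle-\epsilon_0.$$
At these times the projections are $x_n=\alpha_1\cdots\alpha_{n-1}e$, and (2.3) holds for large $N$. The cuts preceding $\ell_0$ are satisfied whenever $\langle z,e\rangle\le\epsilon_0/a$.

For $n_0\le n\le0$, define successively $x_{N+n}=P_{C_{N+n}}e$ and
$$f_{N+n}(z)=\langle z,\nu_n\rangle-\epsilon_0b_n+\lambda_{N+n}\ell_{i(n)}(z),\qquad f_{N+n}(\alpha_{N+n}x_{N+n})=0.$$
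Here $i(n)=1$ for the two half-spaces in Lemma 2.4(c) that involve $h_{-1}$, $i(n)=2$ for the one that involves $h_0$, and $i(n)=0$ otherwise. We claim that, as $N\to\infty$, these objects are well defined and
$$\frac{x_{N+n}}{\epsilon_0}\to e+\xi_n,\qquad\lambda_{N+n}\to\frac{\beta_n\bar s_n-b_n}{1-\beta_n}=\frac1{\bar s_n}+O(\delta).\tag{2.12}$$

For $i=0,1,2$, the coefficients of $z\mapsto\ell_i(\epsilon_0z)/\epsilon_0$ converge to those of $\langle z,e\rangle-1$. So the second limit follows from the first. To prove the first by induction, parametrize $\{\ell_0=0\}$ by $z=\epsilon_0(e+\xi+\epsilon_0\langle\xi,w\rangle e)$, $\xi\perp e$. Then
$$\|z-e\|^2=(1-\epsilon_0)^2+\epsilon_0^2\bigl(\|\xi\|^2-2(1-\epsilon_0)\langle\xi,w\rangle+\epsilon_0^2\langle\xi,w\rangle^2\bigr).$$
The constraints $f_{N+i}/\epsilon_0\le0$, $n_0\le i<n$, converge to those defining $K_i$. All data lie in the fixed finite-dimensional space $E+\operatorname{span}\{h_1,h_2\}$. By Lemmas 1.5 and 2.4(b), the minimizer $z$ on the hyperplane under these constraints satisfies $z/\epsilon_0\to e+\xi_n$ and
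$$e-z=\mu\nabla\ell_0+\epsilon_0\sum_i\mu_i\nabla f_{N+i},$$
with bounded multipliers $\mu_i\ge0$. Thus $\mu\to1$, and $\langle z,e\rangle\le\epsilon_0/a$ for large $N$. Lemma 1.3 gives $z=P_{C_{N+n}}e$, proving (2.12).

By (2.12) and Lemma 2.4(a), condition (2.3) holds at these times for large $N$. The three cuts with $i(n)\ne0$ have the forms $\varphi_{-1}^+$, $\varphi_{-1}^-$ and $\varphi_0^+$ of (2.10), again because the relaxation parameters are positive. By Step 2, all stage points satisfy them.

We check the other initial cuts at a stage point $z$. Since $\|z\|\le\sqrt{\epsilon_0}$ and $\ell_1(z)\le0$,
$$\ell_0(z)\le\ell_0(z)-\ell_1(z)\le-\epsilon_0^{5/4}+(\|w\|+2\delta^{-5})\epsilon_0^{3/2}<0$$
for large $N$, uniformly in $z$. By (2.11), $P_Ez$ is a nonpositive multiple of $h_0$. Lemma 2.4(b) then gives $\langle z,w\rangle\le0$ and $\langle z,\nu_n\rangle\le0$. Hence $\langle z,e\rangle\le\epsilon_0$ and $\ell_0(0)\le\ell_0(z)\le0$. If $i(n)=0$, it follows that
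$$f_{N+n}(z)\le\max\{-\epsilon_0b_n,\ f_{N+n}(0)\}\le0,$$
where $f_{N+n}(0)\le0$ by (2.3). Fix $N$ large enough for all of the above.

*Step 4. The stage points are the iterates.* Steps 2 and 3 show that $x_n\in C_n$ for $n>N$. Both $\varphi_{j-2}^+$ and $\varphi_{j-2}^-$ precede stage $j$, and their sum is a positive multiple of $\ell_j$. Thus $C_{m_j}\subset\{\ell_j\le0\}=H(e,u_j)$, and so $P_{C_{m_j}}e=u_j=x_{m_j}$.

For $m\le n\le k$ in this stage, $x_{n+1}=u_j-\mu r_n'$, where $0<\mu=O(\tau_j)$ and $r_n'$ is the component of $r_n$ orthogonal to $e-u_j$. Therefore
$$e-x_{n+1}=(1+O(\tau_j))\nabla\ell_j+\mu r_n,\qquad\ell_j(x_{n+1})=f_n(x_{n+1})=0.$$
By Lemma 1.3, $x_{n+1}$ is the projection of $e$ onto $\{\ell_j\le0,\ f_n\le0\}$. This set contains $C_{n+1}$, so $x_{n+1}=P_{C_{n+1}}e$. Lemma 2.2 now applies.

*Step 5. The rates.* If $j,j+1\notin J$, then $1/\epsilon_{j+1}\le1/\epsilon_j+40\delta^{-10}$. Since $(1-\delta^2)^{-2}\le3/2$, the numbers $Y_i=1/\epsilon_{2^i}$ satisfy
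$$Y_{i+1}\le\tfrac32\bigl(Y_i+40\delta^{-10}2^i\bigr)\qquad(i\ge2).$$
Hence $\limsup2^{-i}Y_i\le120\delta^{-10}$ and $\liminf j\epsilon_j\ge\delta^{10}/240$. If $n$ belongs to stage $j$, then $n\ge j$ and $\|x_n\|\ge\epsilon_j/2$. If $j\in J$, then $\|x_{m_j}\|\ge\delta^2\tau_j=\delta^3\sqrt{\epsilon_j}/5$. These estimates give (2.4). $\square$

The mapping in Theorem 2.5 is built for the given parameters. The next theorem applies to a given linear mapping. It uses the Krylov distances
$$d_n=\min\{\|Q(T)x_0\|:Q\text{ is a monic real polynomial of degree }n\},$$
whose $n$th roots are a local analogue of the capacity of Halmos [11].

**Theorem 2.6.** *Let $T$ be a linear cutter with $\|T\|\le q<1$, let $\|x_0\|=1$, and let $\{\alpha_n\}\subset(0,a]$. If $d_n>0$, then (1.1) satisfies*
$$\|x_{n+1}\|\ge\exp\bigl(-3B_n-\sqrt{2A_nB_n}\bigr),$$
*where*
$$A_n=n\log\frac8{1-a}+\log\frac1{d_n},\qquad B_n=\log\frac4{(1-q)\min_{k\le n}\alpha_k}.$$

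*Proof.* Put $\rho=\exp(-B_n)$, $r_k=x_k-Tx_k$, and $f_k(z)=\langle z-y_k,r_k\rangle$. Since $\langle Tx_k,r_k\rangle\ge0$, we have
$$(1-q)\|x_k\|\le\|r_k\|\le\|x_k\|,\qquad f_k(0)\le-\alpha_k\|r_k\|^2.$$
For $k\le n$, the set $C_{k+1}$ therefore contains the ball about $0$ of radius $4\rho\min_{i\le k}\|x_i\|$. Consequently,
$$\Delta_{k+1}\ge4\rho\min_{i\le k}\|x_i\|.\tag{2.13}$$
By (2.1) and induction, $x_1,\dots,x_{n+1}$ are nonzero.

By Lemma 1.3, $x_{k+1}=x_0-\sum_{i\le k}\mu_{k,i}r_i$ with $\mu_{k,i}\ge0$ and $\mu_{k,i}f_i(x_{k+1})=0$. Write $\mu_k=\mu_{k,k}$. By induction, $x_{k+1}=Q_k(T)x_0$, where $\deg Q_k\le k$ and the coefficient of degree $k$ is $\mu_1\cdots\mu_k$. Hence
$$d_n\mu_1\cdots\mu_n\le\|x_{n+1}\|\le1.\tag{2.14}$$

We show that fast convergence would force this product of multipliers to be large. We have
$$\Delta_k-\Delta_{k+1}\le2\langle x_0-x_{k+1},x_k-x_{k+1}\rangle=2\sum_{i\le k}\mu_{k,i}f_i(x_k)\le2\mu_k(1-\alpha_k)\|r_k\|^2.$$
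Comparison with (2.1) and (2.2) gives $2\mu_k\ge1-a$. Thus $\Lambda_k=(1+\sqrt{2\mu_k})^2$ satisfies
$$1\le\Lambda_k\le\frac{8\mu_k}{1-a},\qquad\|x_{k+1}\|^2\le\Lambda_k\|x_k\|^2,\qquad\Delta_k-\Delta_{k+1}\le(\Lambda_k-1)\|x_k\|^2.$$
Telescoping yields
$$\Delta_k-\Delta_l\le\|x_k\|^2\Lambda_k\cdots\Lambda_{l-1}\qquad(k<l\le n+1).\tag{2.15}$$

Choose the integer $L\ge0$ with $\rho^{L+1}<\|x_{n+1}\|\le\rho^L$. If $L\le2$, we are done. Otherwise, for $1\le i\le L$, let $k_i$ be the first index with $\|x_{k_i}\|\le\rho^i$. By (2.13) and (2.1),
$$4\rho^{i+1}\le\Delta_{k_i}\le2\rho^i.$$
For $i<L$, it follows that $\Delta_{k_i}-\Delta_{k_{i+1}}\ge2\rho^{i+1}$. So $k_i<k_{i+1}$, and (2.15) gives $\prod_{k_i\le k<k_{i+1}}\Lambda_k\ge\rho^{1-i}$. Multiplying over $i$ and using (2.14), we obtain
$$\rho^{-(L-1)(L-2)/2}\le\Lambda_1\cdots\Lambda_n\le\exp(A_n).$$
Hence $L+1\le3+\sqrt{2A_n/B_n}$, which proves the theorem. $\square$

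## 3. Deduced Results

We first apply Theorem 2.6 to an explicit operator.

**Theorem 3.1.** *Regard $H=L^2([0,1];\mathbb C)$ as a real Hilbert space. For $q\in(0,1)$, let*
$$(Tx)(t)=\zeta(t)x(t),\qquad\zeta(t)=\tfrac12\bigl(1-\exp(2iqt)\bigr).$$
*For every $x_0\ne0$, the sequence (1.1) has the following properties.*

(i) *If $\alpha_n\equiv0$, then $\|x_{n+1}\|\le q^n\|x_0\|$.*

(ii) *If $\inf_n\alpha_n>0$, then $\|x_n\|\ge\exp(-C\sqrt n)\|x_0\|$ for some $C$ independent of $n$.*

(iii) *If all $\alpha_n>0$ and $\alpha_n^{1/n}\to1$, then $\|x_n\|^{1/n}\to1$.*

*Proof.* Since $2T-I$ is a linear isometry and $\|T\|\le q$, Theorem 2.1 gives (i).

Normalize $\|x_0\|=1$, and choose a set $\Omega$ of positive measure on which $|x_0|\ge\eta>0$. Given $z\in\mathbb C$, let $t_0$ minimize $|\zeta(t)-z|$ on $[0,1]$. Then
$$|\zeta(t)-z|\ge\tfrac12|\zeta(t)-\zeta(t_0)|\ge q|t-t_0|/4.$$
So the mean of $\log|\zeta-z|$ over $\Omega$ is at least $-K$, with $K$ independent of $z$. Factoring a monic polynomial and applying Jensen's inequality gives $d_n\ge\eta|\Omega|^{1/2}\exp(-Kn)$. Thus $A_n/n$ is bounded. In (ii), $B_n$ is bounded, and in (iii), $B_n/n\to0$. Both claims follow from Theorem 2.6 and $\|x_n\|\le1$. $\square$

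This $T$ is the Douglas–Rachford operator of the subspace $V$ of real-valued functions and the subspace $i\exp(iqt)V$.

Next we consider the method of [3] on the whole space, with $C_1=H$, $x_1=x_0$, and
$$\begin{gathered}u_n=\gamma_nx_n+(1-\gamma_n)Sx_n,\\ C_{n+1}=\{z\in C_n:\|z-u_n\|\le\|z-x_n\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\end{gathered}\tag{3.1}$$

**Corollary 3.2.** *Let $\dim H=\infty$, $q\in(0,1)$, $0\le\gamma_n\le\gamma<1$, and $x_0\ne p$. There is a $q$-contraction $S$ with fixed point $p$ for which (3.1) satisfies (2.4) with some $c=c(\gamma,q)>0$. If the cuts are replaced by $H(x_n,Sx_n)$, the same mapping gives $\|x_{n+1}-p\|\le q^n\|x_0-p\|$.*

*Proof.* Scheme (3.1) is (1.1) with $T=S$ and $\alpha_n=(1+\gamma_n)/2$. Apply Theorems 2.5 and 2.1(i). $\square$

**Remark 3.3.** By Theorem 2.1, neither exponent in (2.4) can be improved, and the assumption $\dim H=\infty$ is necessary. The mapping in Theorem 2.5 is not asserted to be linear, and we do not know whether the order $\exp(-C\sqrt n)$ in Theorem 3.1(ii) is attained. Our lower bounds do not cover sequences $\{\alpha_n\}$ that mix zero and positive terms.
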